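\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=2.5cm,vmargin=3.2cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\gr}[1]{\mathfrak{#1}}
\newcommand{\cv}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rank}{rank}

\title[Trap-free fidelities on compact Lie groups]{Trap-free fidelities on compact Lie groups: minuscule representations and a finiteness theorem}
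\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract} We study \emph{traps}, i.e.~local maxima that are not global, of the trace functions used for Lyapunov control on a compact connected Lie group $G$. We prove that an irreducible representation is minuscule if and only if, for every Hamiltonian in $i\gr{g}$, the gate fidelity on its ground space has no traps on $G$. In particular, the modulus of a minuscule character has no traps. In the opposite direction, we prove that a semisimple $G$ has only finitely many irreducible characters whose modulus has no traps, although not all of them need be minuscule. Finally we determine the semisimple groups on which Ara\'ujo's feedback tracks a regular periodic trajectory, up to the center, from almost every initial condition.
\end{abstract}

\maketitle

\section{Introduction}

This work is concerned with the global behavior of feedback laws that make a trace function increase on a compact connected Lie group $G$. Silveira, Pereira da Silva and Rouchon~\cite{spr} used the real part of the trace to track periodic trajectories in $\mathrm{SU}(n)$. Ara\'ujo~\cite{araujo}, whose paper is our starting point, carried their method to semisimple groups by means of the character of the adjoint representation, and obtained local convergence. Whether such a feedback works almost globally depends on the local maxima of the function it climbs. On an abstract group there is one trace for each representation, so one is led to ask which representations are free of \emph{traps}, that is, of local maxima which are not global.

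The same question arises in Quantum Control. If the reachable gates form a group $\rho(G)$, the fidelity to a reachable target is, up to a translation and a constant factor, $|\tr \rho|^2$. For the full unitary group there are no traps~\cite{rhr,dhr}. On $\mathrm{SU}(n)$, $n \geq 5$, the real part of the trace has traps but its modulus has none~\cite{fs,bcc}. The work closest to ours is by Wu, Hsieh and Rabitz~\cite{whr}, who counted the traps of $|\tr \rho|$ for $\mathrm{SU}(2)$, exhibited some numerically for $\mathrm{SU}(3)$, and argued that traps are the rule for systems with a dynamical symmetry, apart from a few classical matrix groups. On the Lie-theoretic side, global minima of characters are studied in~\cite{serre,ggr,er}, and (quasi-)minuscule representations appear in~\cite[Appendix~G.4]{wiedmann} in connection with a different problem, the reachability of ground states. All our landscapes are functions on $G$; we do not study landscapes on spaces of controls.

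In Section~\ref{sec:problem} we set up the problem and state our three theorems, and in Section~\ref{sec:convergence} we relate traps to the convergence of the feedback. In Section~\ref{sec:minuscule} we prove that a minuscule representation has no traps, either on the whole space or on the ground space of a Hamiltonian in $i\gr{g}$. This covers all exterior powers of $\C^n$ and the spin and half-spin representations, hence free fermions with fixed particle number or parity, as well as the representations of $E_6$ and $E_7$ of dimensions $27$ and $56$. In Section~\ref{sec:real} we show that no other irreducible representation has this property.

If only the fidelity on the whole space is considered, minuscule representations are still the only trap-free ones in types $A_1$, $B_n$, $G_2$, $F_4$ and $E_8$, but not in general (Section~\ref{sec:real}). We prove in Section~\ref{sec:large} that each semisimple group nevertheless has only \emph{finitely many} trap-free irreducible representations, which confirms that traps are the rule, as expected in~\cite{whr}. The proof is not effective, and we do not determine this finite list in the remaining types. In Section~\ref{sec:adjoint} we return to the feedback of~\cite{araujo}. For a regular periodic reference on a semisimple group, it brings almost every tracking error to the center exactly when there is no simple factor of type $B_n$ ($n \geq 2$), $C_{2n}$, $F_4$ or $G_2$.

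We use freely the structure theory of compact groups and root systems, for which see~\cite{knapp,bourbaki}.

\section{The problem of traps} \label{sec:problem}

Let $G$ be a compact connected Lie group, whose Lie algebra $\gr{g}$ carries an invariant inner product. Given left-invariant vector fields $X_1, \ldots, X_m$, let $\cv{x}_r$ be a $T$-periodic trajectory of $\cv{x}' = \sum_k u_k X_k(\cv{x})$, with smooth $T$-periodic controls $u_k^r$. As in~\cite{araujo}, we call it \emph{regular} if the vectors $Y_k(t) = \Ad(\cv{x}_r(t)) X_k$, for $t \in \R$ and $1 \leq k \leq m$, span $\gr{g}$. We fix a regular periodic trajectory whenever a feedback is mentioned.\footnote{For bracket-generating systems they exist by Coron's return method~\cite{coron}; see also~\cite[Remark~2]{spr} and~\cite[Section~5]{araujo}.} Given $V: G \to \R$, the controls $u_k = u_k^r + a_k$ make the tracking error $\cv{w} = \cv{x} \cdot \cv{x}_r^{-1}$ obey
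\begin{align}
  \cv{w}' = \sum_{k = 1}^m a_k(t, \cv{w}) \, Y_k(t)(\cv{w}), \qquad a_k(t,w) = \dd V \big( Y_k(t)(w) \big), \label{eq:loop}
\end{align}
see~\cite[Section~2]{araujo}.

\begin{Def} A \emph{trap} of $V$ is a local maximum point, not necessarily strict, at which $V < \max V$. A \emph{second-order point} of $V$ is a critical point with negative semidefinite Hessian.
\end{Def}

Let $\rho$ be an irreducible unitary representation of $G$ on $\Hi$. We let $\gr{g}_\C$ act on $\Hi$ without writing $\rho$, so that the elements of $i\gr{g}$ are Hermitian operators. For $A \in i\gr{g}$ let $\Hi_A$ be the eigenspace of its largest eigenvalue, i.e.~the ground space of $-A$, and let $P_A$ be the orthogonal projection onto it. The \emph{fidelity on $\Hi_A$} is
\begin{align*}
  V_A(x) = \left| \tr (P_A \, \rho(x)) \right|^2, \quad x \in G.
\end{align*}
It is maximal precisely when $\rho(x)$ acts on $\Hi_A$ as a scalar. Note that $V_0 = |\chi|^2$, where $\chi$ is the character of $\rho$. Recall that $\rho$ is \emph{minuscule} if every weight takes only the values $0, \pm 1$ on the coroots.\footnote{For simple $\gr{g}$ the nontrivial ones are: the exterior powers in type $A$; the spin representation in type $B$; the defining one in type $C$; the defining and half-spin ones in type $D$; those of dimension $27$ for $E_6$ and $56$ for $E_7$.}

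\begin{Thm} \label{thm:minuscule} For an irreducible unitary representation $\rho$ of $G$ the following are equivalent.
  \begin{enumerate}
  \item $\rho$ is minuscule.
  \item For every $A \in i\gr{g}$, every second-order point of $V_A$ at which $V_A > 0$ is a global maximum.
  \item For every $A \in i\gr{g}$, the solution of~\eqref{eq:loop} with $V = V_A$ converges to a global maximum of $V_A$ for almost every $\cv{w}(0)$.
  \item For every $A \in i\gr{g}$, the function $V_A$ has no traps.
  \end{enumerate}
\end{Thm}

\begin{Thm} \label{thm:finite} If $G$ is semisimple then $|\chi|$ has a trap for all but finitely many irreducible characters $\chi$ of $G$.
\end{Thm}

\begin{Thm} \label{thm:adjoint} Let $G$ be semisimple and $V = \tr \Ad$. If $\gr{g}$ has no simple factor of type $B_n$ ($n \geq 2$), $C_{2n}$, $F_4$ or $G_2$, then $V$ has no traps and the solution of~\eqref{eq:loop} converges to a central element for almost every $\cv{w}(0)$. Otherwise $V$ has traps, and convergence to the center fails on a nonempty open set of initial conditions.
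\end{Thm}

A finite cover of $G$ is the product of a torus and of simply connected simple groups. There $\rho$ is a tensor product, which is minuscule if and only if its factors are, and $V_A$ is the product of the fidelities of the factors. Being analytic and not identically zero, $V_A$ is positive at each local maximum. A point where $V_A > 0$ is a local maximum (or a global maximum, or a second-order point) if and only if all its components are. Hence in proving (1)$\Rightarrow$(2), (4)$\Rightarrow$(1) and Theorem~\ref{thm:finite} \emph{we may assume that $G$ is simple and simply connected and that $\rho$ is nontrivial}. We do so in Sections~\ref{sec:minuscule}--\ref{sec:large}.

In that case the global maxima of $|\chi|$ are the central elements. We also recall that a point of a maximal torus $\T$ is a local maximum of a class function if and only if it is a local maximum of its restriction to $\T$.

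\section{Some results on convergence} \label{sec:convergence}

The next proposition adapts to~\eqref{eq:loop} two well-known arguments for gradient methods~\cite{ama,lee}. It gives (2)$\Rightarrow$(3)$\Rightarrow$(4) in Theorem~\ref{thm:minuscule}, because $V_A$ is non-decreasing along solutions and its zero set has measure zero.

\begin{Prop} \label{prop:dynamics} Let $V: G \to \R$ be real-analytic.
  \begin{enumerate}
  \item Every solution of~\eqref{eq:loop} converges to a critical point of $V$.
  \item If $p$ is a local maximum and $\cv{w}(0)$ is close enough to $p$ then $V(\cv{w}(t)) \leq V(p)$ for all $t \geq 0$.
  \item For almost every $\cv{w}(0)$ the limit is a second-order point.
  \end{enumerate}
  \begin{proof} Let $\Psi$ be the diffeomorphism $\cv{w}(0) \mapsto \cv{w}(T)$, which fixes the critical points. For $w = \cv{w}(0)$ let
    \begin{align*}
      I(w) = V(\Psi w) - V(w) = \int_0^T \sum_k a_k(t, \cv{w}(t))^2 \, \dd t.
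    \end{align*}
    Below $c, C$ denote positive constants. The arc $\cv{w}|_{[0,T]}$ has length at most $C \sqrt{I}$. Regarding $\nabla V$ as $\gr{g}$-valued, we get $a_k(t, \cv{w}(t)) = \ip{\nabla V(w)}{Y_k(t)} + O(\sqrt{I})$, so regularity yields
    \begin{align}
      I(w) \geq c \, |\nabla V(w)|^2. \label{eq:ascent}
    \end{align}

    Near a given point $p$ we have {\L}ojasiewicz's inequality $|\nabla V| \geq c |D|^\vartheta$, where $D = V(p) - V$ and $0 < \vartheta < 1$. If $w$ is near $p$ and $D(\Psi w) \geq 0$, then~\eqref{eq:ascent} and concavity give
    \begin{align*}
      D(w)^{1 - \vartheta} - D(\Psi w)^{1 - \vartheta} \geq c \sqrt{I(w)}.
    \end{align*}
    Thus, as long as a solution stays near $p$ with $D \geq 0$, its length is at most $C D(\cv{w}(0))^{1 - \vartheta}$. When $p$ is a local maximum this shows that solutions starting close enough remain near $p$, whence~(2). When $p$ is a limit point of $(\Psi^n w)$ it shows that the solution converges to $p$, which is critical by~\eqref{eq:ascent}. This proves~(1).

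    Let $p$ be critical, with Hessian $S$, and put $q(y) = \ip{Sy}{y}$. Expanding~\eqref{eq:ascent} to second order gives $q(\dd \Psi_p y) - q(y) \geq c |Sy|^2 \geq c' q(y)$. So if $q$ takes a positive value then $\dd \Psi_p$ has an eigenvalue outside the closed unit disc. By the center-stable manifold theorem~\cite[Theorem~III.7]{shub}, the points whose forward orbits stay in a suitable neighborhood of $p$ then lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such $p$, and $\Psi^{-1}$ preserves null sets. This proves~(3).
  \end{proof}
\end{Prop}

\section{Minuscule representations} \label{sec:minuscule}

We fix $A$ and write $P = P_A$, $V = V_A$. For the moment $\rho$ need not be minuscule. We denote by $Z \mapsto Z^*$ the antilinear involution of $\gr{g}_\C$ that fixes $i\gr{g}$.

The stabilizer of $\Hi_A$ in $\gr{g}_\C$ contains the parabolic subalgebra on which $\ad(A) \geq 0$. It is therefore a parabolic subalgebra $\gr{l}_\C \oplus \gr{n}$, with $\gr{l} \subset \gr{g}$ and with $\ad(A) > 0$ on the nilradical $\gr{n}$. Let $L$ be the connected subgroup with Lie algebra $\gr{l}$. Then $\gr{g}_\C = \gr{n}^* \oplus \gr{l}_\C \oplus \gr{n}$, the group $L$ commutes with $P$, and $ZP = 0 = PZ^*$ for $Z \in \gr{n}$. Moreover $\Hi_A$ is irreducible under $L$, since a highest weight vector for $L$ in it is one for $G$.

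Given a maximal torus $\T \subset L$, we normalize the root vectors $E_\alpha$ so that $H_\alpha = [E_\alpha, E_\alpha^*]$ is the coroot. If $\alpha$ is a root of $\gr{n}$ then $E_\alpha^*$ does not stabilize $\Hi_A$, so
\begin{align}
  \tr (P H_\alpha) = \tr (P E_\alpha E_\alpha^* P) > 0. \label{eq:positive}
\end{align}

For $x \in G$ with $V(x) > 0$ and an operator $Q$ on $\Hi$ let
\begin{align*}
  \sigma(Q) = \frac{\tr (P \rho(x) Q)}{\tr (P \rho(x))}.
\end{align*}
For $Y \in i\gr{g}$ we have
\begin{align}
  \frac{V(x \exp(itY))}{V(x)} = 1 - 2t \Im \sigma(Y) - t^2 \left( \Re \sigma(Y^2) - |\sigma(Y)|^2 \right) + O(t^3). \label{eq:taylor}
\end{align}
The center of $\gr{l}$ acts on $\Hi_A$ by scalars. Hence, if $\sigma$ vanishes on $[\gr{l}, \gr{l}]$, then $\sigma(Z) = \tr(PZ)/\tr P$ for all $Z \in \gr{l}_\C$, and by~\eqref{eq:positive}
\begin{align}
  \sigma|_{[\gr{l}, \gr{l}]} = 0 \ \Longrightarrow \ \sigma(H_\alpha) > 0 \text{ for every root $\alpha$ of $\gr{n}$}. \label{eq:central}
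\end{align}

For the rest of this section \emph{$\rho$ is minuscule and $x$ is a second-order point with $V(x) > 0$}. By~\eqref{eq:taylor}, $\sigma$ is real on $i\gr{g}$ and
\begin{align*}
  R(Y) := \Re \sigma(Y^2) \geq \sigma(Y)^2, \quad Y \in i\gr{g}.
\end{align*}
Let $M \in i\gr{g}$ represent $\sigma|_{\gr{g}_\C}$ with respect to the Killing form. We extend $R$ to the positive semidefinite Hermitian form $R(Z) = \frac{1}{2} \Re \sigma(ZZ^* + Z^*Z)$ on $\gr{g}_\C$, and denote by $\Nu$ its null space, which is stable under $Z \mapsto Z^*$.

The hypothesis on $\rho$ enters through a single identity. Under the $\gr{sl}_2$ of a root, $\Hi$ splits into representations of dimension $1$ and $2$, so $H_\alpha^2 = E_\alpha E_\alpha^* + E_\alpha^* E_\alpha$ on $\Hi$. Therefore, for every root of every maximal torus of $G$,
\begin{align}
  2 R(E_\alpha) = R(H_\alpha) \geq \sigma(H_\alpha)^2. \label{eq:key}
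\end{align}

\begin{Lem} \label{lem:span} Let $\gr{s} \subset \gr{g}$ be a simple subalgebra normalized by $\T$, with root system $\Sigma$, and let $\Sigma'$ be a proper root subsystem. If $E_\alpha \in \Nu$ for every $\alpha \in \Sigma \setminus \Sigma'$ then $\gr{s}_\C \subset \Nu$.
  \begin{proof} The span of $\Sigma \setminus \Sigma'$ is stable under the reflections in $\Sigma'$ and also under those in $\Sigma \setminus \Sigma'$. By irreducibility it contains $\Sigma$. So by~\eqref{eq:key} all coroots of $\gr{s}$ lie in $\Nu$, and by~\eqref{eq:key} again so do all its root vectors.
  \end{proof}
\end{Lem}

\begin{Lem} \label{lem:first} Let $\Theta = \Ad(x^{-1})$. Then $M \in i\gr{l}$, $\Theta M = M$ and $(1 - \Theta) \gr{l}_\C \subset \Nu$.
  \begin{proof} Since $\gr{l}_\C$ commutes with $P$, for every operator $Q$ we have
    \begin{align}
      \sigma((\Theta Z) Q) = \sigma(QZ), \quad Z \in \gr{l}_\C. \label{eq:cyclic}
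    \end{align}
    The functional $\sigma$ vanishes on $\gr{n}$, and $\sigma \circ \Theta$ vanishes on $\gr{n}^*$. Both are real on $i\gr{g}$, so both vanish on $\gr{n} \oplus \gr{n}^*$, and by~\eqref{eq:cyclic} they agree on $\gr{l}_\C$. This proves the claims about $M$.

    Let $Y \in i\gr{l}$ and $Y' = \Theta Y$. By~\eqref{eq:cyclic}, $\sigma(Y'^2) = \sigma(Y'Y) = \sigma(Y^2)$. Hence $\sigma((Y - Y')^2) = \sigma([Y', Y])$, which is purely imaginary because $[Y', Y] \in \gr{g}$. Thus $R(Y - Y') = 0$.
  \end{proof}
\end{Lem}

\begin{proof}[Proof of (1)$\Rightarrow$(2) in Theorem~\ref{thm:minuscule}] Choose $\T \subset L$ with $M \in i\gr{t}$. The centralizer $K$ of $M$ in $G$ is connected and contains $x$. Write $K = K_1 K_2$, where $\gr{k}_1$ is the sum of the simple ideals of $\gr{k}$ not contained in $\gr{l}$ and $\gr{k}_2$ is the complementary ideal. As $K_2 \subset L$, conjugation by $K_2$ preserves $V$ and $M$, so we may assume that $x \in K_1 \T$.

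  If $\alpha$ is a root of $\gr{n}$ with $\alpha(M) = 0$, then $\sigma(E_\alpha^* E_\alpha) = 0$ and $\sigma(E_\alpha E_\alpha^*) = \sigma(H_\alpha) = 0$, so $E_{\pm \alpha} \in \Nu$. Lemma~\ref{lem:span} gives
  \begin{align}
    (\gr{k}_1)_\C \subset \Nu. \label{eq:k1}
  \end{align}

  We claim that $\beta(M) = 0$ for every root $\beta$ of $L$. Suppose not, and let $U \subset \gr{g}_\C$ be the $K_1 \T$-module generated by $E_\beta$. It lies in an eigenspace of $\ad(M)$ with nonzero eigenvalue. There all weights have multiplicity one, so submodules are sums of root spaces and $U$ is irreducible. Let $E_\gamma$ be its highest weight vector. For $k \in K_1 \T$ we have $\Ad(k) H_\gamma - H_\gamma \in (\gr{k}_1)_\C$, so by~\eqref{eq:key} and~\eqref{eq:k1}
  \begin{align*}
    2 R(\Ad(k) E_\gamma) = R(\Ad(k) H_\gamma) = R(H_\gamma) \geq \sigma(H_\gamma)^2 > 0.
  \end{align*}
  A Hermitian form on an irreducible module is determined by its values on the orbit of a highest weight vector.\footnote{The tensor product of a highest weight vector of $U$ and a lowest weight vector of $\overline{U}$ generates $U \otimes \overline{U}$.} Hence $R|_U$ is a positive multiple of the invariant form, and $U \cap \Nu = 0$. By Lemma~\ref{lem:first} it follows that $\Theta E_\beta = E_\beta$. Then~\eqref{eq:cyclic}, with $Z = E_\beta$ and $Q = E_\beta^*$, gives $\sigma(H_\beta) = 0$, a contradiction.

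  So $\sigma$ vanishes on $[\gr{l}, \gr{l}]$, and by~\eqref{eq:central} no root of $\gr{n}$ vanishes on $M$. Thus $K = L$, the group $K_1$ is trivial and $x \in \T$.

  Finally, let $\gr{s}$ be a simple ideal of $\gr{l}$ on which $\Theta$ is not the identity. The root vectors moved by $\Theta$ lie in $\Nu$ by Lemma~\ref{lem:first}, so $\gr{s}_\C \subset \Nu$ by Lemma~\ref{lem:span}. For an orthonormal basis $(Y_j)$ of $i\gr{s}$, the Casimir operator $\sum Y_j^2$ acts on $\Hi_A$ by a real scalar, which equals $\sum R(Y_j) = 0$. Hence $\gr{s}$ acts trivially on $\Hi_A$. We conclude that $\rho(x)$ commutes with $\gr{l}$ on $\Hi_A$. By Schur's Lemma it is a scalar there, i.e.~$x$ is a global maximum.
\end{proof}

\section{Existence of traps: real characters} \label{sec:real}

From now on $\chi_\lambda$ is the irreducible character with highest weight $\lambda$.

\begin{Lem} \label{lem:real} Suppose that $\lambda$ is not minuscule, and that either $\chi_\lambda$ is real and $\lambda$ lies in the root lattice, or $G$ has type $B_n$, $n \geq 1$. Then $\chi_\lambda$ is real and $|\chi_\lambda|$ has a trap.
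  \begin{proof} In the first case $\chi_\lambda$ has mean zero and is positive on the center. Its minimum is therefore negative and is attained at a non-central point, which is a trap of $|\chi_\lambda|$.

    In type $B_n$ all characters are real, so it remains to treat $\lambda = \lambda' + (\frac{1}{2}, \ldots, \frac{1}{2})$ with $\lambda' \neq 0$ integral. In the usual angular coordinates, Weyl's formula gives
    \begin{align*}
      \chi_\lambda(\theta) = \frac{\det \big( \sin ((\lambda'_j + n - j + 1) \theta_k) \big)}{\det \big( \sin ((n - j + \frac{1}{2}) \theta_k) \big)} = \chi'(\theta) \prod_{k = 1}^n 2 \cos \frac{\theta_k}{2},
    \end{align*}
    where $\chi'$ is the character of $\mathrm{Sp}(n)$ with highest weight $\lambda'$. Since $\chi'$ takes negative values, $\chi_\lambda$ is negative somewhere in the cube $[-\pi, \pi]^n$. It vanishes on the boundary and is positive at $0$. So its minimum over the cube is attained at an interior point $\theta \neq 0$, which is a trap of $|\chi_\lambda|$.
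  \end{proof}
\end{Lem}

In types $G_2$, $F_4$ and $E_8$ all characters are real and all weights lie in the root lattice. Together with Section~\ref{sec:minuscule} this proves:

\begin{Cor} In types $A_1$, $B_n$, $G_2$, $F_4$ and $E_8$, the function $|\chi_\lambda|$ has no traps if and only if $\lambda$ is minuscule.
\end{Cor}

\begin{proof}[Proof of (4)$\Rightarrow$(1) in Theorem~\ref{thm:minuscule}] Let the highest weight $\lambda$ be non-minuscule. Choose a minimal set $J$ of simple roots such that the restriction $\mu$ of $\lambda$ to the corresponding semisimple subgroup $G_J$ is not minuscule. Then $G_J$ is simple. We check that Lemma~\ref{lem:real} applies to $(G_J, \mu)$. This is clear in types $A_1$, $B_n$, $G_2$ and $F_4$.

  In type $C_n$, $n \geq 3$, deleting the first node gives $\mu_2 + \mu_3 \leq 1$ and deleting the last one gives $\mu_1 - \mu_n \leq 1$. So $\mu = (1, 1, 0, \ldots, 0)$, which is a root.

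  Let $J$ be simply laced of rank at least $2$, with roots of squared length $2$. Take a positive root $\beta$ of least height with $\ip{\mu}{\beta} \geq 2$. By minimality of $J$, it involves every $\alpha \in J$, and $\ip{\mu}{\alpha} \leq 1$ for $\alpha \in J$. If $\alpha \in J$ satisfies $\ip{\beta}{\alpha} > 0$, as some $\alpha$ does, then $\ip{\beta}{\alpha} = 1$ and $\beta - \alpha$ is a positive root. This forces $\ip{\mu}{\alpha} = 1$ and $\ip{\mu}{\beta} = 2$. Hence $\mu - \beta$ is dominant and orthogonal to $\beta$, so $\mu = \beta$ is again a root. A dominant root always has a real character, so the lemma applies.

  Now take $A \in i\gr{t}$ dominant and annihilated exactly by the simple roots in $J$. Then $\Hi_A$ is the irreducible $G_J$-module with highest weight $\mu$. Its weights differ by elements of the span of $J$, so $\gr{g}_J$ is the only simple ideal of $\gr{l}$ acting nontrivially on it. By Lemma~\ref{lem:real}, $V_A|_L$ has a trap $x \in \T \cap G_J$. Since $\chi_\mu$ is real and nonzero at $x$, its differential vanishes there. That is, $\sigma$ vanishes on $[\gr{l}, \gr{l}]$.

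  Let $Y = Z + Z^*$, where $Z = \sum z_\alpha E_\alpha \in \gr{n}$ is nonzero. As $PYP = 0$, the derivative of $V_A$ in the direction $iY$ vanishes at every point of $L$. As $P\rho(x)$ commutes with $\T$, at $x$ we have $\sigma(Y) = 0$ and, by~\eqref{eq:central},
  \begin{align*}
    \sigma(Y^2) = \sigma(ZZ^*) = \sum |z_\alpha|^2 \sigma(H_\alpha) > 0.
  \end{align*}
  So by~\eqref{eq:taylor}, $V_A(l \exp(iY)) \leq V_A(l) \leq V_A(x) < V_A(e)$ for $l \in L$ near $x$ and $Y$ small. Thus $x$ is a trap of $V_A$ on $G$.
\end{proof}

The ground spaces cannot be left out of Theorem~\ref{thm:minuscule}, as the following family shows. Its first member is a representation of $\mathrm{SU}(4)$ of dimension $20$.

\begin{Prop} Let $G = \mathrm{Spin}(2n)$, with $n \geq 3$ odd, and let $\lambda = (\frac{3}{2}, \frac{1}{2}, \ldots, \frac{1}{2})$, which is not minuscule. Then $|\chi_\lambda|$ has no traps.
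  \begin{proof} Put $c_j = \cos \theta_j$ and $S = \sum c_j$. The half-spin characters are $\chi_\pm = \frac{1}{2} \big( \prod 2 \cos \frac{\theta_j}{2} \pm \prod 2i \sin \frac{\theta_j}{2} \big)$, and $\chi_\lambda = 2S \chi_+ - \chi_-$. Since $n$ is odd,
    \begin{align*}
      2^{2 - n} |\chi_\lambda|^2 = (2S - 1)^2 \prod (1 + c_j) + (2S + 1)^2 \prod (1 - c_j).
    \end{align*}
    Where this is positive, it strictly increases when two unequal $c_j$ are moved towards each other with their sum fixed. So at a local maximum all $c_j$ equal some $c \in [-1,1]$. On this diagonal we get an even polynomial, whose coefficient of $c^k$, for even $k \geq 2$, is
    \begin{align*}
      2 \left[ \binom{n}{k} - 4n \binom{n}{k - 1} + 4n^2 \binom{n}{k - 2} \right] \geq 0.
    \end{align*}
    The polynomial is not constant, hence $c = \pm 1$ and the point is central.
  \end{proof}
\end{Prop}

\section{Existence of traps: large representations} \label{sec:large}

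Here we prove Theorem~\ref{thm:finite}. The difficulty lies in the non-real characters, for which there is no change of sign to separate a local maximum from the identity.

We regard weights as vectors of $\gr{t}$, so that $\exp X$ acts on the weight $\mu$ by $e^{i\ip{\mu}{X}}$. We denote by $\Phi$ the root system, by $W$ the Weyl group and by $\delta$ the half-sum of the positive roots. For $Z \in \gr{t}$, $\Phi_Z$ is the set of roots orthogonal to $Z$ and $W_Z$ is its Weyl group. For $\xi \in \gr{t}$ consider the \emph{asymptotic character}
\begin{align}
  \phi_\xi(X) = \int_G e^{i \ip{\Ad(g) \xi}{X}} \, \dd g = v_\xi \sum_{\eta \in W\xi} \frac{e^{i \ip{\eta}{X}}}{\prod_{\alpha \in \Phi, \, \ip{\alpha}{\eta} > 0} \ip{\alpha}{X}}. \label{eq:HC}
\end{align}
The second equality, valid for regular $X \in \gr{t}$ with a constant $v_\xi \neq 0$, is Harish-Chandra's formula~\cite[Section~7.5]{bgv}. Comparison with Weyl's formula shows that if $N \to \infty$ and $(\lambda + \delta)/N \to \xi$ then
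\begin{align}
  \chi_\lambda(\exp(X/N)) / \chi_\lambda(e) \longrightarrow \phi_\xi(X) \quad \text{locally uniformly on $\gr{t}$}. \label{eq:limit}
\end{align}

\begin{Def} A \emph{peak} of a continuous function $F$ is a nonempty bounded open set $U$ such that $\max_{\overline{U}} |F| > \max_{\partial U} |F|$. We call $\xi$ \emph{good} if $\phi_\xi|_{\gr{t}}$ has a peak whose closure omits $0$.
\end{Def}

A peak contains a local maximum of $|F|$ and survives small uniform perturbations of $F$. Every strict local maximum of $|F|$ lies in a peak. Goodness is unaffected by scaling $\xi$ and by the action of $W$.

\begin{Prop} \label{prop:good} Every $\xi \neq 0$ is good.
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{thm:finite}] Given infinitely many distinct $\lambda$, put $N = |\lambda + \delta|$ and pass to a subsequence along which $(\lambda + \delta)/N \to \xi$. Let $U$ be a peak of $\phi_\xi$ with $0 \notin \overline{U}$. By~\eqref{eq:limit}, for large $N$ the function $|\chi_\lambda|$ has a local maximum in $\exp(U/N)$, and this set contains no central element.
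\end{proof}

To prove Proposition~\ref{prop:good} we look far out along a ray $\R_+ Z$, usually a singular one. Let $Z \in \gr{t}$ be nonzero, and let $L$ now denote its centralizer. To a $W_Z$-orbit $C \subset W\xi$, with a representative $\eta = \eta_C$, we attach
\begin{align*}
  N_\eta = \{ \alpha \in \Phi \setminus \Phi_Z \ ; \ \ip{\alpha}{\eta} > 0 \}, \qquad \psi_C(Y) = \int_L e^{i \ip{\Ad(l) \eta}{Y}} \, \dd l,
\end{align*}
and the \emph{frequency} $f_C = \ip{\eta}{Z}$. We call $C$ \emph{leading} if $|N_\eta|$ is as small as possible. Equivalently, the number of roots orthogonal to both $\eta$ and $Z$ is as small as possible. Let $v_C$ be $v_\xi$ divided by the constant of formula~\eqref{eq:HC} for the group $L$ and the vector $\eta$, and define
\begin{align}
  F_Z = \sum_{C \text{ leading}} c_C \, \psi_C, \qquad c_C = \frac{v_C}{\prod_{\alpha \in N_\eta} \ip{\alpha}{Z}} \neq 0. \label{eq:F}
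\end{align}

\begin{Lem} \label{lem:ray} If $F_Z$ has a peak in $\gr{t}$ for some $Z \neq 0$ then $\xi$ is good.
  \begin{proof} Put $X = rZ + Y$ in~\eqref{eq:HC}. The terms with $\eta \in C$ add up to $r^{-|N_\eta|} e^{i r f_C}$ times
    \begin{align*}
      v_\xi \sum_{\eta \in C} \frac{e^{i \ip{\eta}{Y}}}{\prod_{\alpha \in \Phi_Z, \, \ip{\alpha}{\eta} > 0} \ip{\alpha}{Y}} \prod_{\alpha \in N_\eta} \frac{1}{\ip{\alpha}{Z + Y/r}}.
    \end{align*}
    Multiply this by $\Pi(Y) = \prod_{\alpha \in \Phi_Z^+} \ip{\alpha}{Y}$. On any fixed ball about $0$ in $\gr{t}_\C$ and for large $r$, the product is holomorphic and $W_Z$-alternating, hence divisible by $\Pi$. As $r \to \infty$ it converges uniformly to $c_C \Pi \psi_C$. Division by $\Pi$ preserves locally uniform convergence of holomorphic functions, so the displayed expression tends to $c_C \psi_C$.

    By Dirichlet's theorem we can let $r \to \infty$ in such a way that all $e^{i r f_C} \to 1$. With $k = \min |N_\eta|$, we then have $r^k \phi_\xi(rZ + Y) \to F_Z(Y)$ locally uniformly. So a peak $U$ of $F_Z$ gives the peak $rZ + U$ of $\phi_\xi$ for some arbitrarily large $r$.
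  \end{proof}
\end{Lem}

Write $\gr{t} = \gr{z} \oplus \gr{t}_1 \oplus \cdots \oplus \gr{t}_l$, where $\gr{z}$ is the center of $\gr{l}$ and $\gr{t}_j$ lies in its simple ideal $\gr{l}_j$. Decompose $Y$ and $\eta$ accordingly. By Schur orthogonality,
\begin{align}
  \psi_C(Y) = e^{i \ip{\eta}{Y_0}} \prod_{j = 1}^l \left( 1 - \frac{|\eta_j|^2 |Y_j|^2}{2 \dim \gr{l}_j} + O(|Y_j|^3) \right). \label{eq:psi}
\end{align}
Thus the derivative of $|F_Z|^2$ with respect to $Y_j$ vanishes wherever $Y_j = 0$. Its Hessian with respect to $Y_j$, at a point $Y_0 \in \gr{z}$, is negative definite as soon as
\begin{align}
  \Re \Big( F_Z(Y_0)^{-1} \sum_{C \text{ leading}} c_C \, e^{i \ip{\eta_C}{Y_0}} \, |(\eta_C)_j|^2 \Big) > 0. \label{eq:transversal}
\end{align}
The terms of this sum need not have a common argument. The next lemma allows us to control it anyway.

\begin{Lem} \label{lem:bernstein} Let $u(s) = \sum_C c_C e^{i f_C s}$ be a finite sum, with real $f_C$, such that $|u|$ is not constant. Let $I$ be the smallest interval containing the $f_C$, and let $q_1, \ldots, q_l$ be real polynomials of degree at most $2$ that are positive on $I$. Then $|u|$ has a strict local maximum $s_0$ such that
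  \begin{align*}
    \Re \Big( u(s_0)^{-1} \sum_C c_C \, e^{i f_C s_0} \, q_j(f_C) \Big) > 0, \quad j = 1, \ldots, l.
  \end{align*}
  \begin{proof} Multiplying $u$ by an exponential and rescaling $s$, we may assume $I = [-1,1]$. The function $|u|^2$ is analytic, almost periodic and not constant. So it has strict local maxima $s_0$ with values arbitrarily close to its supremum. At such a point $m_1 = u'/(iu)$ is real, and $m_2 = -\Re(u''/u)$ satisfies $m_2 \geq m_1^2$. Bernstein's inequality $\sup |u''| \leq \sup |u|$, see~\cite[Chapter~11]{boas}, gives $m_2 \leq \sup |u| / |u(s_0)|$.

    Hence $(m_1, m_2)$ can be taken arbitrarily close to the set $\{ m_1^2 \leq m_2 \leq 1 \}$, which is the convex hull of the points $(f, f^2)$, $f \in I$. For $q_j = a + bf + cf^2$ the quantity in the statement is $a + b m_1 + c m_2$, and on that set this is at least $\min_I q_j > 0$.
  \end{proof}
\end{Lem}

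Note that $|u|$ is not constant whenever two distinct frequencies have nonzero total coefficients.

\begin{Cor} \label{cor:edge} Suppose that $\gr{z} = \R Z$, that $[\gr{l}, \gr{l}]$ is simple and that no element of $W\xi$ is parallel to $Z$. If two numbers each occur exactly once among the frequencies of the leading orbits, then $\xi$ is good.
  \begin{proof} We have $|(\eta_C)_1|^2 = q(f_C)$, where $q(f) = |\xi|^2 - f^2/|Z|^2$ is positive on $I$. Lemma~\ref{lem:bernstein}, applied to $u(s) = F_Z(sZ)$, gives a strict local maximum of $|F_Z|$ on $\gr{z}$ at which~\eqref{eq:transversal} holds. It is a strict local maximum on $\gr{t}$, and Lemma~\ref{lem:ray} applies.
  \end{proof}
\end{Cor}

\begin{proof}[Proof of Proposition~\ref{prop:good}] We go through five cases.

  \smallskip \noindent \emph{Case 1: $-\xi \in W\xi$.} Then $\phi_\xi$ is real. It takes negative values (cf.~\cite{er}), since its spherical means in $\gr{g}$ are given by a Bessel function. The orthogonal projection of $\Ad(G)\xi$ onto $\gr{t}$ is analytic, and its image has nonempty interior by Kostant's convexity theorem. So it carries the invariant measure to an absolutely continuous one, and $\phi_\xi|_{\gr{t}}$ tends to $0$ at infinity. Hence $\{ \phi_\xi < \frac{1}{2} \min \phi_\xi \}$ is a peak whose closure omits $0$.

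  This settles every type in which $-1 \in W$. There remain $A_{n-1}$ ($n \geq 3$), $D_n$ ($n \geq 5$ odd) and $E_6$. We give their roots squared length $2$.

  \smallskip \noindent \emph{Case 2: $\xi$ is a multiple of a minuscule weight.} We may assume that it is such a weight. Take $Z = \delta$. Every $\eta \in W\xi$ is leading, with the same $k = |N_\eta|$. If $\ell$ is the number of negative roots in $N_\eta$, then $c_{\{\eta\}}/v_\xi$ has sign $(-1)^\ell$ and $\ip{\eta}{\delta} = k/2 - \ell$. So all terms of $F_Z$ have the same argument at $Y = \pi \delta$. The differences of the $\eta$ span $\gr{t}$, so this is a strict local maximum of $|F_Z|$.

  \smallskip \noindent \emph{Case 3: type $D_n$.} By Case~1 we may assume that no coordinate of $\xi$ vanishes. Take $Z = (1, 0, \ldots, 0)$. An orbit $C$ is determined by the first coordinate $f_C$ of $\eta$. If $|f_C|$ occurs $d$ times among the $|\xi_j|$ then $|N_\eta| = 2n - 1 - d$. So the leading frequencies are distinct and come in pairs $\pm f$, and Corollary~\ref{cor:edge} applies.

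  \smallskip \noindent \emph{Case 4: type $A_{n-1}$.} Let $\xi$ have distinct entries $\xi_b$, with multiplicities $n_b$. By Case~2 we may assume that there are at least three of them. Let $Z$ be the traceless part of $(1, \ldots, 1, 0, \ldots, 0)$, with $p$ ones. An orbit $C$ is determined by the numbers $p_b$ of entries $\xi_b$ among the first $p$ coordinates. The leading orbits minimize
  \begin{align*}
    \sum_b \left[ \binom{p_b}{2} + \binom{n_b - p_b}{2} \right] \quad \text{subject to} \quad \sum_b p_b = p.
  \end{align*}
  As $p_b$ goes from $0$ to $n_b$, the successive increments of the $b$-th term form the list $1 - n_b, 3 - n_b, \ldots, n_b - 1$. So the minimizers are obtained by selecting the $p$ smallest entries of these lists.

  Two of the $n_b$ have the same parity, so some integer $\leq 0$ occurs in two lists. Let $v$ be the least such integer and $B$ the set of lists containing it. Choose $p - 1$ to be the number of entries smaller than $v$. These entries select a sub-multiset $\Lambda$ of the coordinates of $\xi$. The leading orbits are then indexed by $b \in B$, their first $p$ coordinates being $\Lambda \cup \{\xi_b\}$. Their frequencies are $\xi_b + \mathrm{const}$, hence distinct, and $|B| \geq 2$.

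  Let $\Lambda'$ be the multiset complementary to $\Lambda$. For the ideals $\gr{su}(p)$ and $\gr{su}(n - p)$ we have $|\eta_j|^2 = q_j(\xi_b)$, where
  \begin{align*}
    q_1(t) = \sum_{y \in \Lambda} y^2 + t^2 - \frac{1}{p} \Big( \sum_{y \in \Lambda} y + t \Big)^2, \qquad q_2(t) = \sum_{y \in \Lambda'} y^2 - t^2 - \frac{1}{n - p} \Big( \sum_{y \in \Lambda'} y - t \Big)^2.
  \end{align*}
  Since $v \leq 0$, every $\xi_b$ occurs in $\Lambda'$, so two distinct values remain when one element is removed. Thus $q_2(\xi_b) > 0$ for $b \in B$, and by concavity $q_2 > 0$ on the interval these $\xi_b$ span. If $\Lambda$ is empty the first ideal is absent, and if $\Lambda$ contains two distinct values then $q_1 > 0$ on $\R$. In both situations Lemma~\ref{lem:bernstein} and~\eqref{eq:transversal} give a strict local maximum of $|F_Z|$.

  Suppose finally that all elements of $\Lambda$ equal $a$. Apply Lemma~\ref{lem:bernstein} to $u(s) = F_Z(sZ)$ and $q_2$ alone. Regard $Y_1 \in \gr{t}_1$ as a real traceless diagonal matrix. Then $\psi_C(Y_1)$ is the mean of $e^{i (\xi_b - a) \ip{Y_1 z}{z}}$ over the unit vectors $z \in \C^p$, whence
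  \begin{align*}
    |F_Z(sZ + Y_1)| \leq \int |u(s + \ip{Y_1 z}{z})| \, \dd z.
  \end{align*}
  For $(s, Y_1)$ near $(s_0, 0)$ and different from it, the right-hand side is less than $|u(s_0)|$. Together with~\eqref{eq:transversal} for $j = 2$, this again gives a strict local maximum.

  \smallskip \noindent \emph{Case 5: type $E_6$.} The subsystem $\Phi_\xi$ is conjugate to one generated by simple roots. Such proper subsystems fall into sixteen types, each forming one $W$-orbit. Type $A_5$ is covered by Case~1, as $\xi$ is then a multiple of a root, and type $D_5$ by Case~2.

  For the other types we exchange the roles of $\xi$ and $Z$. The orbits $C$ correspond to the $W_\xi$-orbits of vectors $\mu \in WZ$, with frequency $\ip{\xi}{\mu}$. The leading ones maximize the number $d(\mu)$ of positive roots of $\Phi_\xi$ that are not orthogonal to $\mu$.

  (a) Let $Z$ be a weight of a representation of dimension $27$, so that $\Phi_Z$ has type $D_5$. This representation restricts to $D_4$, to $3A_2$ and to $A_3 + 2A_1$, respectively, as
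  \begin{gather*}
    8 + 8' + 8'' + 1 + 1 + 1, \qquad (3, \bar{3}, 1) + (1, 3, \bar{3}) + (\bar{3}, 1, 3), \\
    (6,1,1) + (4,2,1) + (\bar{4},1,2) + (1,2,2) + (1,1,1).
  \end{gather*}
  From these we read off the leading orbits:
  \begin{align*}
    \begin{array}{c|ccccccc}
      \Phi_\xi & \emptyset & A_1 & A_2 & 3A_1 & A_2 + 2A_1 & A_3 + A_1 & D_4 \\ \hline
      \text{number of orbits} & 27 & 6 & 6 & 3 & 2 & 2 & 3 \\
      \text{their sizes} & 1 & 2 & 3 & 4 & 6 & 6, \, 8 & 8 \\
      d & 0 & 1 & 2 & 2 & 3 & 4 & 6
    \end{array}
  \end{align*}
  If $\Phi_\xi = \emptyset$, the largest and the smallest frequency each occur once. In the other columns any two leading orbits are moved by a common irreducible component of $\Phi_\xi$, so the inner products between their elements are not all equal. Distinct weights have inner product $\frac{1}{3}$ or $-\frac{2}{3}$, and in the first case they differ by a root. So the two orbits contain weights that differ by a root. The reflection in this root exchanges these weights, so the root is not in $\Phi_\xi$. The leading frequencies are therefore distinct, and Corollary~\ref{cor:edge} applies.

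  (b) Let $Z$ be a root, so that $\Phi_Z$ has type $A_5$. A root in a component $A_k$ of $\Phi_\xi$ has $d = 2k - 1$ and frequency $0$. Corollary~\ref{cor:edge} applies to the following five types.
  \begin{itemize}
  \item $2A_1$. Realize it as $\{\pm e_4 \pm e_5\} \subset D_5$. There are six leading orbits, those of $\pm e_j + e_4$ for $j \leq 3$, with $d = 2$. Their frequencies $\pm \ip{\xi}{e_j}$ are distinct, because no other root of $D_5$ is orthogonal to $\xi$.
  \item $A_2 + A_1$ and $2A_2$. In the coordinates of $3A_2$ write $\xi = (0, x, y)$, where $x, y \in \R^3$ have sum zero, $x_1 = x_2$ and the $y_k$ are distinct. The roots outside $3A_2$ take on $\xi$ the nonzero values $\pm(x_j + y_k)$. There are six leading orbits with nonzero frequency, with $d = 3$ and $d = 4$ respectively. Their frequencies $\pm(x_1 + y_k)$ are distinct, because for instance $(x_1 + y_1) + (x_1 + y_2) = -(x_3 + y_3) \neq 0$.
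  \item $2A_2 + A_1$ and $A_4 + A_1$. Exactly two leading orbits have nonzero frequency, and they are opposite. They are $\pm(3,3,2)$ with $d = 5$, and $\pm(10,2)$ with $d = 7$, respectively.
  \end{itemize}

  (c) There remain $A_4$ and $A_3$. We use the coordinates $\xi = (t; x_1, \ldots, x_6)$, $\sum x_j = 0$, of $A_1 + A_5$. In Schl\"afli's notation, the $27$ weights $a_j, b_j, c_{jk}$ take on $\xi$ the values $x_j + t$, $x_j - t$ and $-x_j - x_k$. The roots take the values $\pm 2t$, $x_j - x_k$ and $\pm t + x_j + x_k + x_l$, with distinct indices. The triples of weights with sum zero are the $\{a_j, b_k, c_{jk}\}$ and the $\{c_{jk}, c_{lm}, c_{pq}\}$ with six distinct indices. The group $W$ is transitive on the ordered triples.

  Take $Z = z_1 \mu_1 + z_2 \mu_2 + z_3 \mu_3$ for one such triple, with distinct $z_j$. Then $\Phi_Z$ has type $D_4$ and $\gr{z}$ is the plane spanned by the $\mu_j$. Each of the six forms $z_j - z_k$ is the value on $Z$ of eight roots. The orbits $C$ correspond to the $W_\xi$-orbits of ordered triples, and the leading ones are those orthogonal to the fewest roots of $\Phi_\xi$.

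  For $A_4$ let $x_1 = \cdots = x_5 = g \neq 0$. The triples of the second kind are orthogonal to two positive roots of $\Phi_\xi$, and those of the first kind to at least three. So there are three leading orbits, and the values of $\xi$ on them are the three arrangements of $(-2g, -2g, 4g)$. The projections of the three $\eta_C$ on $\gr{z}$ are thus affinely independent, so the three terms of $F_Z$ have the same argument at some point of $\gr{z}$. As $(\eta_C)_1 \neq 0$, this point is a strict local maximum of $|F_Z|$ by~\eqref{eq:psi}.

  For $A_3$ let $x_1 = \cdots = x_4 = g$, $x_5 = -2g + b$ and $x_6 = -2g - b$. The numbers $t$, $b$, $t \pm b$, $3g \pm t$ and $3g \pm b$ are nonzero, being values of roots outside $\Phi_\xi$ or halves of such values. Up to $W_\xi$ and to order, the leading triples are $(c_{12}, a_1, b_2)$ and $(c_{34}, c_{26}, c_{15})$, each orthogonal to a single positive root of $\Phi_\xi$. On them $\xi$ takes the values $(-2g, g + f, g - f)$, with $f = t$ and $f = b$ respectively.

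  For either triple, the five other positive roots of $\Phi_\xi$ take on $Z$ the values $z_2 - z_3$ (once), $z_1 - z_2$ and $z_1 - z_3$ (twice each), up to sign. So the denominator in~\eqref{eq:F} is $\pm (z_2 - z_3) \Delta^6$, where $\Delta = \prod_{j < k} (z_j - z_k)$. Summing over the six orderings we find, for $Y_0 = \sum y_j \mu_j$ with $\sum y_j = 0$,
  \begin{align*}
    \Delta^6 F_Z(Y_0) = \sum_{(j,k,l) \text{ cyclic}} e^{-3ig y_j} \, \frac{u(y_k - y_l)}{z_k - z_l}, \qquad u(y) = \kappa \sin(ty) + \kappa' \sin(by),
  \end{align*}
  where $\kappa, \kappa' \neq 0$ do not depend on the $z_j$. Now take $(z_1, z_2, z_3) = (1, \epsilon, 0)$ and put $s = y_1 - y_2$, $y = y_2 - y_3$. Then
  \begin{align*}
    |\epsilon \Delta^6 F_Z(Y_0)| = |u(y) + \epsilon h(s,y) + O(\epsilon^2)|, \qquad h(s,y) = e^{3igs} \big( u(s + y) + e^{3igy} u(s) \big).
  \end{align*}

  For the four terms that survive as $\epsilon \to 0$, indexed by $f = \pm t, \pm b$, we have $0 < |(\eta_C)_1|^2 = q(f)$ for one concave quadratic polynomial $q$. Let $y_*$ be the point given by Lemma~\ref{lem:bernstein} for $u$ and $q$. Then~\eqref{eq:transversal} holds for all $s$, provided $y$ is near $y_*$ and $\epsilon$ is small.

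  The trigonometric sum $\Re(h(s, y_*)/u(y_*))$ equals $1$ at $s = 0$, because $u(0) = 0$. It has mean zero, because $3g \pm t$ and $3g \pm b$ are nonzero. So it is not constant and has a strict local maximum $s_*$. Choose $r > 0$ small, then $r' > 0$ small, and then $\epsilon > 0$ small. On the boundary of the box $|s - s_*| < r$, $|y - y_*| < r'$, the function $|F_Z|$ is smaller than at its center. This holds at order $0$ in $\epsilon$ where $|y - y_*| = r'$, and at order $1$ where $|s - s_*| = r$. By~\eqref{eq:transversal}, the product of this box with a small ball of $\gr{t}_1$ is a peak of $F_Z$. Lemma~\ref{lem:ray} finishes the proof.
\end{proof}

\section{The trace of the adjoint representation} \label{sec:adjoint}

In this section $V = \tr \Ad$, which is the sum of the corresponding functions of the simple factors.

\begin{Prop} \label{prop:adjoint} Let $G$ be simple. In types $A$, $D$ and $E$ every second-order point of $V$ is central. In types $B_n$ ($n \geq 2$), $C_{2n}$, $F_4$ and $G_2$ the function $V$ has a trap. In type $C_n$, with $n \geq 3$ odd, the non-central second-order points form finitely many conjugacy classes $\mathcal{C}$. Their points are not local maxima, the Hessian there has rank less than the codimension of $\mathcal{C}$, and for some constant $c > 0$
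  \begin{align}
    |\nabla V|^2 \geq c \, \big( V(\mathcal{C}) - V \big) \quad \text{near $\mathcal{C}$}. \label{eq:PL}
  \end{align}
  \begin{proof} Let $x \in \T$ be a second-order point and $\alpha$ a long root; in types $A$, $D$, $E$ all roots count as long. Let $x$ act on $E_\alpha$ by $e^{2i\theta}$. Under the $\gr{sl}_2$ of $\alpha$, the algebra $\gr{g}_\C$ is the sum of that $\gr{sl}_2$ and of modules of dimension at most $2$. Hence
    \begin{align*}
      V(x \exp(isH_\alpha)) = a + by + y^2, \qquad y = 2\cos(\theta + s),
    \end{align*}
    for real constants $a, b$. If $e^{2i\theta} \neq 1$ then $y$ is a local coordinate in which this function has positive second derivative, which is impossible. So $x$ acts trivially on all long root spaces. This settles types $A$, $D$ and $E$.

    The groups $G_2$ and $F_4$ contain elements with centralizers $\mathrm{SU}(3)$ and $\mathrm{Spin}(9)$, at which $V = 8 - 3$ and $V = 36 - 16$ respectively. By invariance such an element is critical. Its Hessian vanishes along the conjugacy class and is a multiple of the metric on the centralizer. The trace of the Hessian is the Laplacian of $V$, which is a negative multiple of $V$. So the Hessian is negative definite on $\gr{t}$, and we have a trap.

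    In types $B_n$ and $C_n$ put $y_j = 2 \cos \theta_j$ and $S = \sum y_j$. For $B_n$ we have $V = n + S + \sum_{j < k} y_j y_k$. At $y = (-2, \ldots, -2)$ all partial derivatives equal $3 - 2n < 0$, so this is a trap.

    For $C_n$ we have $V = \frac{1}{2} (S^2 + \sum y_j^2) - n$ and $\partial V/\partial y_j = S + y_j$. At a non-central second-order point all $y_j = \pm 2$, both signs occur, and $y_j (S + y_j) \geq 0$, so $|S| \leq 2$. For even $n$ the points with $y_j = \pm 2$ and $S = 0$ are traps. For odd $n$ we may assume by symmetry that $S = 2$. Write the nearby coordinates as $2 - p_j$ and $-2 + q_k$, with $p_j, q_k \geq 0$. Then
    \begin{align*}
      V - V(\mathcal{C}) = -4 \sum p_j + \tfrac{1}{2} \Big( \sum q_k - \sum p_j \Big)^2 + \tfrac{1}{2} \sum p_j^2 + \tfrac{1}{2} \sum q_k^2.
    \end{align*}
    So $V$ increases, to fourth order in the angles, in the directions of the $q_k$, which are normal to $\mathcal{C}$. Moreover $V(\mathcal{C}) - V \leq 4 \sum p_j$ and $|\nabla V|^2 \geq c \sum p_j$, which gives~\eqref{eq:PL}.
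  \end{proof}
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{thm:adjoint}] The statements about traps follow from Proposition~\ref{prop:adjoint}, and the failure of convergence from Proposition~\ref{prop:dynamics}(2). Assume that no factor is of the excluded types. By Proposition~\ref{prop:dynamics}(3), it remains to show that the initial conditions converging to each of the finitely many classes $\mathcal{C}$ of non-central second-order points form a null set.

  Central points are nondegenerate maxima, so~\eqref{eq:PL} and the bound on the rank of the Hessian hold for $\mathcal{C}$, by summing over the simple factors. By~\eqref{eq:ascent} and~\eqref{eq:PL}, along an orbit of $\Psi$ converging to $p \in \mathcal{C}$ the nonnegative quantity $V(p) - V$ eventually decreases geometrically. Each step has length $O(\sqrt{I})$, so the distance from $\Psi^n w$ to $p$ is $O(\kappa_0^n)$, with $\kappa_0 < 1$ independent of the orbit.

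  Fix $p_0 \in \mathcal{C}$, with Hessian $S$, and choose $\kappa \in (\kappa_0, 1)$ different from the moduli of the eigenvalues of $\dd \Psi_{p_0}$. Let $d$ be the number of eigenvalues of modulus less than $\kappa$, counted with multiplicity. Linearizing~\eqref{eq:loop} shows that $\dd \Psi_{p_0}$ is the identity on $\ker S$, so $d \leq \rank S < \dim G - \dim \mathcal{C}$. In a chart around $p_0$ consider the equations
  \begin{align*}
    y_{n + 1} = \Psi(p + y_n) - p, \quad n \geq 0,
  \end{align*}
  for $p \in \mathcal{C}$ and $(y_n)$ in the Banach space of sequences with norm $\sup \kappa^{-n} |y_n|$. They are of class $C^1$, because $\Psi(p) = p$ and $\kappa < 1$. Their linearization with respect to $y$ at $(p_0, 0)$ is onto and has a kernel of dimension $d$. So the solutions near $(p_0, 0)$ form a manifold of dimension $\dim \mathcal{C} + d < \dim G$, and the corresponding points $p + y_0$ form a null set.

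  Every orbit that converges to a point of $\mathcal{C}$ near $p_0$ eventually enters this null set. Since $\mathcal{C}$ is compact and $\Psi$ is a diffeomorphism, the proof is complete.
\end{proof}

In particular, if $G$ has trivial center and no factor of the excluded types, the feedback of~\cite{araujo} tracks any regular periodic trajectory from almost every initial state.

\end{document}
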